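\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\title{A short proof for biobjective optimization\\ with M-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent In this paper, we revisit the simultaneous minimization of an M$^\natural$-convex function and a linear function with binary coefficients. Fukuda, Iwata and Nakagawa proved that every Pareto optimal point of this problem is supported, and that a sequence of cheapest local moves enumerates all the Pareto optimal values. We derive their theorem, with its running time bounds, from one short exchange argument. The main observation is that the cost of each move is a weight for which both ends of the move minimize the weighted sum of the objectives. We also recover their faster bound for M-convex functions by running the same algorithm inside a box.
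\end{abstract}

\section{Introduction}

In biobjective optimization, the simplest certificate of Pareto optimality is a positive weighted sum of the two objectives that is minimized at the given point. Points with such a certificate are called supported. Over a discrete feasible set, many Pareto optimal points may fail to be supported~\cite{Ehr05}, and the problem is intractable in general even for linear objectives on a matroid~\cite{Ehr96}.

The situation changes when one objective has binary coefficients. Gorski et al.~\cite{GKS23} proved that all Pareto optimal bases of a matroid are then supported, using the swaps of Gabow and Tarjan~\cite{GT84}. Fukuda, Iwata and Nakagawa~\cite{FIN25} extended this result to an arbitrary M$^\natural$-convex first objective on the integer lattice. Their algorithm repeatedly lowers the binary objective by one through a cheapest local move, called a minimum transition. Their analysis builds on the work of Takazawa~\cite{Tak23} on the subproblem in which the binary objective is fixed. A long-step method for that subproblem was given by Oki and Shioura~\cite{OS25}.

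Here, we give a shorter proof of the main theorem of~\cite{FIN25}, starting from the definition of M$^\natural$-convexity. We use the cost of a minimum transition as the weight of the binary objective, and show that both ends of the transition minimize the resulting sum. Optimality for the subproblems, monotonicity of the costs, Pareto optimality and supportedness are all immediate from this statement. The exchange argument is carried out only once, in Lemma~\ref{lem:key}.

The theorem and the algorithm are those of~\cite{FIN25}, and the two ideas that we combine are classical. Moving a counterexample toward a given point is the usual way to prove the local optimality criterion for M-convex functions, and Lemma~\ref{lem:key} is a half-space variant of that criterion; compare~\cite[Proposition~6.25 and Theorem~6.26]{Mur03}. Reading the next weight from the best adjacent solution is the principle of the parametric simplex method. It is related to Ehrgott's argument for matroids~\cite{Ehr96}, and Bachtler et al.~\cite{BFR26} recently developed it into a general method for computing extreme supported points.

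The paper is organized as follows. Section~\ref{sec:preliminaries} fixes the notation and recalls how the original proof proceeds. Section~\ref{sec:MnatBB} contains the new proof and the analysis of the algorithm. Section~\ref{sec:MBB} treats the faster bound for M-convex functions, and Section~\ref{sec:conclusion} gives some final remarks.

\section{Preliminaries}
\label{sec:preliminaries}

Let $E$ be a nonempty finite set. For $x\in\Z^E$, we put $\supp(x):=\{e\in E\mid x(e)>0\}$. The unit vector of $e\in E$ is $\chi_e$, and $z\notin E$ is an extra symbol with $\chi_z:=0$. For $f\colon\Z^E\to\R\cup\{+\infty\}$, we write $\dom f:=\{x\mid f(x)<+\infty\}$. All distances are measured in the $\ell_1$-norm.

\subsection{Discrete convex functions}

A function $f$ with $\dom f\neq\varnothing$ is \emph{M$^\natural$-convex}~\cite{MS99} if, for all $x,y\in\dom f$ and $u\in\supp(x-y)$, some $v\in\supp(y-x)\cup\{z\}$ satisfies
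\begin{equation}
  \label{eq:exchange}
  f(x')+f(y')\le f(x)+f(y),
\end{equation}
where $x':=x-\chi_u+\chi_v$ and $y':=y+\chi_u-\chi_v$. It is \emph{M-convex} if one can always take $v\ne z$. Note that $x',y'\in\dom f$, and that $y'$ is strictly nearer to $x$ than $y$ is.

Three operations preserve this axiom. We may add a linear function, because $x'+y'=x+y$. We may restrict $f$ to a box that meets $\dom f$, because a box containing $x$ and $y$ contains $x'$ and $y'$. Finally, we may pass to the \emph{reflection} $y\mapsto f(-y)$, whose axiom for the pair $(x,y)$ is the axiom of $f$ for the pair $(-y,-x)$.

\subsection{Biobjective optimization}

Given an M$^\natural$-convex function $g$ and a vector $b\in\{0,1\}^E$, the problem under study is
\begin{align}
  \min \quad & (g(x),\,\inner{b}{x}) \label{prob:MnatBB} \tag{M$^\natural$BB} \\
  \mbox{s.t.} \quad & x \in \dom g. \nonumber
\end{align}
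One feasible point \emph{dominates} another if it is no worse in either objective and better in at least one. An undominated feasible point is \emph{Pareto optimal}, and the objective vectors of these points form the \emph{Pareto optimal value set}. For $\lambda\in\R$, define the M$^\natural$-convex function
\[
  g_\lambda(x):=g(x)+\lambda\inner{b}{x}.
\]
A minimizer of $g_\lambda$ with $\lambda>0$ is Pareto optimal, since a point dominating it would have a smaller value of $g_\lambda$. Such a minimizer is called \emph{supported Pareto optimal}.

We call $\inner{b}{x}$ the \emph{level} of $x$, and denote by $\mathcal T_k$ the set of minimizers of $g$ among the feasible points of level $k$. Replacing $g$ by $g_\lambda$ does not change $\mathcal T_k$.

\subsection{The original proof}

The argument in~\cite[Section~3]{FIN25} first takes from~\cite{Tak23} the fact that the indices $k$ with $\mathcal T_k\ne\varnothing$ form an interval. Three separate exchange arguments follow. They show that a transition exists above the lowest level, that a minimum transition leads from $\mathcal T_k$ to $\mathcal T_{k-1}$, and that the optimal value is convex in $k$. Pareto optimality and supportedness are then deduced in turn. We do not assume any of these facts, and all of them are contained in Theorem~\ref{theo:main} below.

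\section{\texorpdfstring{Biobjective optimization with M$^\natural$-convex and binary linear functions}{Biobjective optimization with M-natural-convex and binary linear functions}}
\label{sec:MnatBB}

Let $E_i:=\{e\in E\mid b(e)=i\}$ for $i=0,1$. We use the local moves of~\cite{FIN25}.

\begin{definition}
  For an M$^\natural$-convex function $f$, a \emph{transition} from $x\in\dom f$ is a move to a point $x'=x-\chi_u+\chi_v\in\dom f$ with $u\in E_1$ and $v\in E_0\cup\{z\}$. Its \emph{cost} is $f(x')-f(x)$. A transition from $x$ of least cost is a \emph{minimum transition}.
\end{definition}

Costs refer to $g$ unless another function is named. A transition lowers the level by exactly one, and hence
\begin{equation}
  \label{eq:cost}
  g_\lambda(x')-g_\lambda(x)=\bigl(g(x')-g(x)\bigr)-\lambda .
\end{equation}

\begin{lemma}
  \label{lem:key}
  Let $f$ be M$^\natural$-convex, and let $x\in\dom f$ have level $k$. Suppose that $x$ minimizes $f$ on level $k$, and that no transition from $x$ decreases $f$. Then $f(x)\le f(y)$ for every $y$ of level at most $k$.
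\end{lemma}

\begin{proof}
  Otherwise, take a counterexample $y$ nearest to $x$. Its level is less than $k$, so there is some $u\in E_1\cap\supp(x-y)$. Let $v$, $x'$ and $y'$ be as in~\eqref{eq:exchange}. Either $v\in E_1$ and $x'$ has level $k$, or the move to $x'$ is a transition. Thus $f(x')\ge f(x)$, and~\eqref{eq:exchange} gives $f(y')\le f(y)<f(x)$. The level of $y'$ is at most $\inner{b}{y}+1\le k$. Hence $y'$ is a nearer counterexample, a contradiction.
\end{proof}

We now apply the lemma to the weighted sums.

\begin{proposition}
  \label{prop:weight}
  Let $x\in\mathcal T_k$. If there is no transition from $x$, then $k$ is the lowest feasible level. If a minimum transition leads from $x$ to $x'$ at cost $\lambda$, then both $x$ and $x'$ are global minimizers of $g_\lambda$.
\end{proposition}

\begin{proof}
  In the first case, Lemma~\ref{lem:key} applies to $g_\lambda$ for every $\lambda$. A feasible point of level less than $k$ would violate its conclusion for large $\lambda$.

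  In the second case, \eqref{eq:cost} shows that $g_\lambda(x')=g_\lambda(x)$ and that no transition from $x$ decreases $g_\lambda$. By Lemma~\ref{lem:key}, both points minimize $g_\lambda$ over the levels at most $k$. In particular, $x'$ minimizes $g_\lambda$ over the two levels $k-1$ and $k$. The lemma therefore applies to the reflection of $g_\lambda$ at the point $-x'$, which has level $1-k$ and whose transitions lead to level $-k$. It shows that $x'$ also minimizes $g_\lambda$ over the levels at least $k-1$.
\end{proof}

The main theorem follows. Its part~(ii), with $s$ the largest index such that $\mathcal T_s\ne\varnothing$, is~\cite[Theorem~3.8]{FIN25}, and its part~(iii) is the correctness of the algorithm given there. We do not need $\dom g$ to be bounded, so the sequence below may be infinite.

\begin{theorem}
  \label{theo:main}
  Starting from any $x_s\in\mathcal T_s$, generate $x_s,x_{s-1},\ldots$ by applying minimum transitions as long as a transition exists. Let $\lambda_k:=g(x_{k-1})-g(x_k)$ be their costs.
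  \begin{enumerate}
    \item[(i)] The sequence visits every feasible level $k\le s$, each $x_k$ belongs to $\mathcal T_k$, and $\lambda_s\le\lambda_{s-1}\le\cdots$.
    \item[(ii)] If $g(x_j)<g(x_{j-1})$, then every $x_k$ with $k\le j$ is a supported Pareto optimal point of~\eqref{prob:MnatBB}.
    \item[(iii)] If $x_s$ minimizes $g$, then the Pareto optimal values are exactly the pairs $(g(x_k),k)$ such that $\lambda_k>0$ or $x_k$ is the last term. Moreover, every Pareto optimal point is supported.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i) If $x_k\in\mathcal T_k$ is not the last term, then $x_k$ and $x_{k-1}$ minimize $g_{\lambda_k}$ by Proposition~\ref{prop:weight}. Hence $x_{k-1}\in\mathcal T_{k-1}$, and by~\eqref{eq:cost} every transition from $x_{k-1}$ costs at least $\lambda_k$. By the same proposition, the sequence can stop only at the lowest feasible level.

  (ii) Each of these points is an end of a transition of cost $\lambda_i\ge\lambda_j>0$, so it minimizes $g_{\lambda_i}$.

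  (iii) Let $y$ be Pareto optimal, of level $k$. Since $x_s$ does not dominate $y$, we have $k\le s$, and then $g(y)=g(x_k)$ by~(i). If $x_{k-1}$ exists, it does not dominate $y$ either, so $\lambda_k>0$. Conversely, $x_k$ is supported Pareto optimal when $\lambda_k>0$, by~(ii). A last term minimizes some $g_\mu$ (take $\mu=0$ if it is $x_s$) and has the lowest level, so it minimizes $g_\lambda$ for all $\lambda\ge\mu$ and is supported Pareto optimal too. Finally, being supported depends only on the objective values.
\end{proof}

Part~(iii) is written out as Algorithm~\ref{alg:MnatBB}.

\begin{algorithm}[ht]
  \caption{The M$^\natural$BB algorithm of~\cite{FIN25}}
  \label{alg:MnatBB}
  \begin{algorithmic}[1]
    \STATE Let $x$ be a minimizer of $g$.
    \WHILE{there is a transition from $x$}
      \STATE Let $x'$ be the result of a minimum transition from $x$.
      \STATE If $g(x')>g(x)$, output $(g(x),\inner{b}{x})$.
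      \STATE $x\gets x'$
    \ENDWHILE
    \STATE Output $(g(x),\inner{b}{x})$.
  \end{algorithmic}
\end{algorithm}

For the running time, assume that a feasible point is given, that one evaluation of $g$ takes time $T$, and that $\dom g$ has finite $\ell_\infty$-diameter $L\ge1$. The loop has at most $|E|L$ iterations, each with $\mathcal O(|E|^2)$ evaluations.

Line~1 can be handled by the scaling algorithms of~\cite{Shi04,Tam05}, as in~\cite{FIN25}. The following greedy procedure, in the spirit of~\cite{DW90,Shi04}, is already fast enough. Fix all coordinates at the given point and release them one at a time, maintaining a minimizer $x$ of the corresponding restriction of $g$. When $e$ is released, $x$ is optimal on its level with respect to the binary vector $\chi_e$. Theorem~\ref{theo:main}(i), applied to the new restriction and to its reflection, yields an optimal point for each feasible value of the $e$-th coordinate, and we keep the best. This takes at most $L$ transitions with $\mathcal O(|E|)$ evaluations each, so line~1 needs $\mathcal O(|E|^2L)$ evaluations in total.

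Algorithm~\ref{alg:MnatBB} therefore runs in $\mathcal O(|E|^3LT)$ time. If $\dom g\subseteq\{0,1\}^E$, then $L=1$ and the loop has at most $r:=\max\{\|x\|_1\mid x\in\dom g\}$ iterations, which gives $\mathcal O(r|E|^2T)$. These are the bounds of~\cite{FIN25}. The linear dependence on $L$ is unavoidable: in one variable, $g(t)=-t$ on $\{0,\ldots,L\}$ with $b=1$ has $L+1$ Pareto optimal values.

\section{Biobjective optimization with M-convex and binary linear functions}
\label{sec:MBB}

For M-convex functions, a faster method is obtained in~\cite[Section~4]{FIN25} by directing every transition toward a fixed target, extending an idea from~\cite{GT84}. We reach the same bound by shrinking the domain once, before the algorithm starts. Shioura~\cite[Lemma~5.1]{Shi18} used a similar restriction for minimization under a distance constraint. The statement holds for every M$^\natural$-convex function $g$.

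\begin{proposition}
  \label{prop:box}
  Let $p$ minimize $g$, let $q$ minimize $g$ on the lowest feasible level, and let $B$ be the smallest box containing $p$ and $q$. Then restricting $g$ to $B$ does not change the Pareto optimal value set.
\end{proposition}

\begin{proof}
  It suffices to move any feasible $y\notin B$ nearer to $B$ without increasing either objective, since repeating this leads to a point of $B$ that is at least as good as $y$. Choose a coordinate $e$ in which $y$ violates the bounds of $B$. Put $\sigma:=1$ if $y(e)$ is too small, and $\sigma:=-1$ if it is too large. For either $w\in\{p,q\}$, the exchange axiom at $e$ gives a vector $d=\sigma(\chi_e-\chi_v)$ with
  \[
    g(y+d)+g(w-d)\le g(y)+g(w).
  \]
  Every coordinate of $y$ changed by $d$ moves toward $w\in B$, and the violation at $e$ decreases. Thus $y+d$ is nearer to $B$.

  Put $b(z):=0$. Since $b$ is binary, $\inner{b}{d}=\sigma(b(e)-b(v))$ is either nonpositive for all $v\in E\cup\{z\}$ or nonnegative for all such $v$. In the first case, choose $w=p$. In the second, choose $w=q$; the feasibility of $q-d$ then forces $\inner{b}{d}=0$. In both cases $\inner{b}{d}\le0$ and $g(w-d)\ge g(w)$, whence $g(y+d)\le g(y)$.
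\end{proof}

Now let $g$ be M-convex with $\dom g\subseteq\{0,1\}^E$, so that the feasible points are the bases of a matroid of rank $r$. From any given base, the greedy algorithm of Dress and Wenzel~\cite{DW90} minimizes such a function with $\mathcal O(r|E|)$ evaluations and comparisons of function values. Applied to $g$, it finds $p$. Applied to $g_\lambda$ with $\lambda$ sufficiently large, that is, comparing points first by level and then by $g$, it finds $q$.

The box $B$ has at most $2r$ free coordinates. Started at $p$ and restricted to $B$, Algorithm~\ref{alg:MnatBB} performs at most $r$ iterations with $\mathcal O(r^2)$ evaluations each. The total time is $\mathcal O(r(r^2+|E|)T)$, as in~\cite{FIN25}.

\section{Conclusions}
\label{sec:conclusion}

We have derived the theorem of Fukuda, Iwata and Nakagawa on~\eqref{prob:MnatBB} from a local optimality criterion on a half-space, applied to weighted sums. The binary coefficients matter because one exchange changes the level by at most one. The proof also shows that the transition costs computed by the algorithm are the weights that certify its output. We have not treated the lexicographic problem of~\cite[Section~5]{FIN25}, which is solved there independently by valuated matroid intersection.

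\begin{thebibliography}{99}

\bibitem{BFR26}
O.~Bachtler, F.~Fritz, and S.~Ruzika.
An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem.
arXiv:2601.19615, 2026.

\bibitem{DW90}
A.~W.~M. Dress and W.~Wenzel.
Valuated matroids: a new look at the greedy algorithm.
\emph{Applied Mathematics Letters}, 3(2):33--35, 1990.

\bibitem{Ehr96}
M.~Ehrgott.
On matroids with multiple objectives.
\emph{Optimization}, 38:73--84, 1996.

\bibitem{Ehr05}
M.~Ehrgott.
\emph{Multicriteria Optimization}.
Springer, second edition, 2005.

\bibitem{FIN25}
E.~H. Fukuda, S.~Iwata, and I.~Nakagawa.
Biobjective optimization with M-convex functions.
arXiv:2507.23423, 2025.

\bibitem{GT84}
H.~N. Gabow and R.~E. Tarjan.
Efficient algorithms for a family of matroid intersection problems.
\emph{Journal of Algorithms}, 5:80--131, 1984.

\bibitem{GKS23}
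J.~Gorski, K.~Klamroth, and J.~Sudhoff.
Biobjective optimization problems on matroids with binary costs.
\emph{Optimization}, 72:1931--1960, 2023.

\bibitem{Mur03}
K.~Murota.
\emph{Discrete Convex Analysis}.
SIAM, 2003.

\bibitem{MS99}
K.~Murota and A.~Shioura.
M-convex function on generalized polymatroid.
\emph{Mathematics of Operations Research}, 24:95--105, 1999.

\bibitem{OS25}
T.~Oki and A.~Shioura.
Steepest descent algorithm for M-convex function minimization using long step length.
arXiv:2503.01110, 2025.

\bibitem{Shi04}
A.~Shioura.
Fast scaling algorithms for M-convex function minimization with application to the resource allocation problem.
\emph{Discrete Applied Mathematics}, 134:303--316, 2004.

\bibitem{Shi18}
A.~Shioura.
M-convex function minimization under L1-distance constraint.
arXiv:1809.03126, 2018.

\bibitem{Tak23}
K.~Takazawa.
An efficient algorithm for minimizing M-convex functions under a color-induced budget constraint.
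\emph{Operations Research Letters}, 51:128--132, 2023.

\bibitem{Tam05}
A.~Tamura.
Coordinatewise domain scaling algorithm for M-convex function minimization.
\emph{Mathematical Programming}, 102:339--354, 2005.

\end{thebibliography}

\end{document}
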